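# Two eigenvalues determine the microscopic limit of a massive chiral random matrix ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of Dirac spectra with chiral random matrix theory test only the lowest few eigenvalues. We ask how many must agree with the prediction before all of them do. We consider eigenvalue distributions proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_i w(dx_i)$ on the half-line, with fixed $\beta>0$, arbitrary sizes and arbitrary weights with finite moments. In this class the answer is two. If the joint law of the two smallest eigenvalues converges to the microscopic limit of a massive chiral Gaussian ensemble, then so does the joint law of any fixed number of them. The smallest eigenvalue alone is insufficient for every $\beta$. For sufficiently large $\beta$ it can be insufficient even when all eigenvalues scale correctly. In the massless case where its limiting law is exponential, we construct a different limit process with exactly that law and the same asymptotic level density.

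## 1 Introduction

When chiral symmetry is broken, the small eigenvalues $\lambda_k$ of the Dirac operator are expected to follow chiral random matrix theory (RMT) after the rescaling $\zeta_k=\Sigma V\lambda_k$ [1]. Here $\Sigma$ is the chiral condensate and $V$ the volume. Damgaard and Nishigaki derived distributions of the individual $\zeta_k$ in the presence of massive quarks [2]. Fuji, Kanamori and Nishigaki computed them from Janossy densities, using the fact that an eigenvalue held at a designated point acts as $\beta$ degenerate flavors [3]. They then extracted $\Sigma$ for a two-color gauge theory by fitting the smallest eigenvalue.

The criterion for symmetry breaking in [3] concerns every $\zeta_k$, while the fit concerns only $\zeta_1$. This suggests a question. Is there a finite number of eigenvalues whose agreement with RMT forces the agreement of all the others? Some structure must be assumed. We take the class of invariant ensembles, in which the symmetry fixes the level repulsion $|x_i-x_j|^\beta$ but the one-body weight and the matrix size are unknown.

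Most universality theorems at the hard edge begin with assumptions on the weight. See [4, 5] for $\beta=1,2,4$, and [6] for $\beta\ge1$ and a class of polynomial potentials. For $\beta=2$ and a fixed measure, Lubinsky deduced convergence of the Christoffel–Darboux kernel from its diagonal behavior under local assumptions [7]. Eichinger, Lukić and Woracek found necessary and sufficient conditions on such a measure [8]. For general $\beta$, the bulk and soft-edge limits have been characterized by infinite hierarchies of loop equations [9, 10]. Nikeghbali showed that the individual distributions of all ranks can be reproduced by ordering independent variables [11]. We are not aware of a criterion for universality that involves only finitely many eigenvalues.

We give such a criterion, for every $\beta>0$ and any topological charge and quark masses. Within the invariant ensembles of index $\beta$, convergence of the joint law of the two smallest eigenvalues to the massive chiral limit is necessary and sufficient for convergence of the whole microscopic spectrum (Theorem 3.1). Apart from having finite moments, the weights are unrestricted. They may be singular and may vary arbitrarily with the size.

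The number two cannot be lowered. For every $\beta$ this follows from a simple example in which the second eigenvalue escapes to infinity. For all sufficiently large $\beta$ we construct a counterexample with no escape, in the massless case where $\zeta_1^2$ is exponential (Theorem 4.2). We do not decide whether this stronger failure occurs for $\beta=1,2,4$.

Sect. 2 collects comparison inequalities valid for all weights and applies them to the one-point Janossy density. Sect. 3 proves the criterion. Sect. 4 draws the consequences for fits and gives the counterexamples, and Sect. 5 lists the remaining questions. Two computations are placed in the Appendices.

## 2 Chiral ensembles with arbitrary weights and their Janossy densities

### 2.1 Ensembles and the microscopic limit

Fix $\beta>0$. A *weight* is a positive measure $w$ on $[0,\infty)$ whose moments are all finite. Atoms are allowed. Put $Z_0(w)=1$ and
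$$
Z_N(w)=\int_{x_1<\dots<x_N}\Delta(x)^\beta\prod_{i=1}^N w(dx_i),\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
$$
When $Z_N(w)>0$, the normalized integrand defines the ensemble $P_{N,w}$. The levels $x_j=\zeta_j^2$ are the squared, rescaled Dirac eigenvalues. We write
$$
\mathcal N(y)=\#\{j:x_j\le y\},\qquad M_{N,w}(y)=E\,\mathcal N(y),
$$
and drop the subscripts when the ensemble is clear.

The massive chiral Gaussian ensemble has the weight
$$
W(x)\,e^{-\beta x/(8N)}dx,\qquad W(x)=x^a\prod_{f=1}^{N_F}(x+\mu_f^2). \tag{2.1}
$$
For topological charge $\nu$ one has $a=\beta(\nu+1)/2-1$. We allow any $a>-1$, $N_F\ge0$ and $\mu_f>0$. Massless flavors are absorbed into $a$.

We use the following theorem of Ramírez and Rider [12, Theorem 1]. If $N_F=0$, then for every $k$ the vector $(x_1,\dots,x_k)$ converges in law, as $N\to\infty$, to the first $k$ terms of a random sequence $0<\xi_1<\xi_2<\cdots$ that tends to infinity.

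### 2.2 Comparison inequalities

Write $P\preceq P'$ if $E_PF\le E_{P'}F$ for every bounded $F$ that is nondecreasing in each level. This implies $M_P\ge M_{P'}$.

**Lemma 2.1.** *Suppose $f_2/f_1$ is nondecreasing, in the sense that $f_1(x)f_2(y)\ge f_1(y)f_2(x)$ for $x<y$. Then $P_{N,f_1w}\preceq P_{N,f_2w}$ whenever both are defined.*

*Proof.* Holley's inequality, in the form of Karlin and Rinott [13], applies to probability densities $p_1,p_2$ with respect to a product measure on $\mathbb R^N$. It gives the ordering if $p_1(x)p_2(y)\le p_1(x\wedge y)\,p_2(x\vee y)$.

The one-body factors satisfy this by assumption, and the set of ordered vectors is closed under $\wedge$ and $\vee$. For a pair $i<j$, the only nontrivial case up to symmetry is $x_i\le y_i<y_j\le x_j$. There
$$
(x_j-y_i)(y_j-x_i)-(x_j-x_i)(y_j-y_i)=(x_j-y_j)(y_i-x_i)\ge0.\qquad\square
$$

If $P(x_1>s)>0$, conditioning on $x_1>s$ replaces $w$ by $1_{(s,\infty)}w$. Let $M^s$ be the mean counting function of this conditioned ensemble.

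The next lemma says that $\beta$ additional flavors displace the spectrum by at most one level. Related and finer interlacing results appear in [11]. We prove the version we need.

**Lemma 2.2.** *In (a) and (b), let $w$ be concentrated on $(t,\infty)$ for some real $t$, and put $w'=(y-t)^\beta w$.*

*(a) $M_{N,w}-1\le M_{N-1,w'}\le M_{N,w}$.*

*(b) If $f$ is locally absolutely continuous and $0\le f'(y)\le\beta/(y-t)$, then $M_{N,w}-1\le M_{N,e^fw}\le M_{N,w}$.*

*(c) For any ensemble with $P(x_1>s)>0$ and any $y$,*
$$
0\le M(y)-M^s(y)\le M(s)\le 1/P(x_1>s).
$$

*Proof.* (a) Given $x_1$, the other levels have weight $(y-x_1)_+^\beta w$, whose ratio to $w'$ is nondecreasing. Lemma 2.1 gives $M_{N,w}\le1+M_{N-1,w'}$. Given $x_N$, the other levels have weight $(x_N-y)_+^\beta w$, whose ratio to $w'$ is nonincreasing. This gives the other inequality.

(b) Lemma 2.1 gives $M_{N,w}\ge M_{N,e^fw}\ge M_{N,w'}$. Conditioning on the largest level gives $M_{N,w'}\ge M_{N-1,w'}$. Now use (a).

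(c) The first inequality is Lemma 2.1. Suppose the levels in $[0,s]$ are $t_1,\dots,t_k$. The other $N-k$ levels then have weight $1_{(s,\infty)}\prod_i(y-t_i)^\beta w$. By $k$ applications of (a), their mean counting function is at most $M^s$. Averaging gives the second inequality.

Similarly, given $x_1=t\le s$, the other levels have mean counting function at most $M^t\le M$. Hence $M(s)\le P(x_1\le s)(1+M(s))$, which gives the third. $\square$

**Lemma 2.3.** *Let $f$ be absolutely continuous with $|f'(y)|\le Az/(y+z)^2$ for some $A,z>0$, and put $X=\sum_jf(x_j)$. In every ensemble,*
$$
E\exp\Big(\frac{\beta}{2A}|X-EX|\Big)\le2e^\beta .
$$
*In particular $\operatorname{Var}X\le C_\beta A^2$.*

*Proof.* Write $\beta f/A=g_1-g_2$ with $0\le g_i'\le\beta z/(y+z)^2$. For $g=g_i$, put $\psi(\theta)=\log E\exp(\theta\sum_j g(x_j))$. Then
$$
\psi'(\theta)-\psi'(0)=\int_0^\infty\big(M_{N,w}-M_{N,e^{\theta g}w}\big)\,g'\,dy .
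$$
For $|\theta|\le1$ the two counting functions differ by at most one. This is Lemma 2.2(b) with $t=-z$, applied to the base weight $e^{\theta g}w$ when $\theta<0$. Since $\int g'\le\beta$, we get $\psi(\pm1)\mp\psi'(0)\le\beta$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### 2.3 The one-point Janossy density

The one-point Janossy measure of $[0,s]$ is
$$
J^s(dt)=P(x_1\in dt,\ x_2>s),\qquad 0\le t<s .
$$
Suppose $P(x_1>s)>0$. As in [3], we regard the level at $t$ as $\beta$ extra flavors acting on the remaining levels:
$$
J^s(dt)=G^s(t)\,w(dt),\qquad G^s(t)=\frac{Z_{N-1}\big(1_{(s,\infty)}(y-t)^\beta w\big)}{Z_N(w)}>0. \tag{2.2}
$$
Thus $-\partial_t\log G^s$ is $\beta$ times the mean of $\sum_j(y_j-t)^{-1}$ in the ensemble of the numerator. By Lemma 2.2(a), the mean counting function of that ensemble lies between $M^s-1$ and $M^s$. Therefore
$$
0\le\partial_t\log G^s(t)+\beta u^s(t)\le\frac{\beta}{s-t},\qquad
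u^s(t):=\int_s^\infty\frac{M^s(y)\,dy}{(y-t)^2}. \tag{2.3}
$$

### 2.4 Janossy densities of the massive Gaussian ensemble

We say that a sequence of ensembles satisfies **condition (J)** if the following holds for some constant $C$. For every sufficiently large $s$, the restriction of $J^s$ to $[0,s/2]$ converges weakly to
$$
W(t)\exp\big(\beta\sqrt{s-t}+r_s(t)\big)\,dt, \tag{2.4}
$$
where $r_s$ is a real function with Lipschitz constant at most $C/s$.

**Lemma 2.4.** *In the ensembles (2.1), each $x_k$ is tight as $N\to\infty$. Every limit point $\Pi$ of the law of $(x_1,x_2)$ is absolutely continuous and charges every nonempty open subset of $\{0<x_1<x_2\}$. Any sequence of ensembles in which $(x_1,x_2)$ converges in law to $\Pi$ satisfies (J).*

*Proof.* Condition (2.1) on $x_1>s$ and translate by $s$. The resulting weight differs from $e^{-\beta y/(8N)}dy$ by the factors $(y+s)^a$ and $y+s+\mu_f^2$. By repeated use of Lemma 2.2(b), the two mean counting functions differ by a constant depending only on $\beta,a,N_F$. Estimate (A.2) then gives
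$$
u^s(t)=\frac1{2\sqrt{s-t}}+O\Big(\frac1{s-t}+\frac1N\Big),\qquad s\ge0,\quad s-t\ge1. \tag{2.5}
$$
In particular $E\sum_j(x_j+1)^{-1}$ is bounded in $N$.

By Lemma 2.1, the ensemble (2.1) lies between the massless ensembles with exponents $a$ and $a+N_F$. The Ramírez–Rider theorem gives tightness of each $x_k$. Together with the preceding bound, it also shows that for $R\ge1$ and $\varepsilon>0$ there are $n\ge2$ and $C'$ such that
$$
2R\le x_{n+1}\le C',\qquad\sum_{j>n}x_j^{-1}\le C'
$$
with probability at least $1-\varepsilon$ for all large $N$.

Given $(x_j)_{j>n}$, the first $n$ levels have weight $W\varphi\,dx$, where
$$
\varphi(x)=e^{-\beta x/(8N)}\prod_{j>n}(1-x/x_j)_+^\beta .
$$
On the above event, $c\,1_{[0,R]}\le\varphi\le1_{[0,C']}$ with $c>0$ independent of $N$. The conditional density is therefore bounded above on $[0,C']^n$, and below on $[0,R]^n$, by constant multiples of $\Delta^\beta\prod_iW(x_i)$. As $R$ and $\varepsilon$ are arbitrary, both assertions about $\Pi$ follow.

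Now suppose $(x_1,x_2)$ converges to $\Pi$. By absolute continuity, $J^s$ converges on $[0,s/2]$ to a nonzero measure that depends only on $\Pi$. We may compute this measure along a subsequence of the Gaussian ensembles. There, by (2.3) and (2.5), the derivative of $\log G^s(t)-\beta\sqrt{s-t}$ is $O(1/s+1/N)$ on $[0,s/2]$ for $s\ge2$. These functions are bounded, because the masses converge to a positive limit. The Arzelà–Ascoli theorem gives (2.4). $\square$

## 3 From two eigenvalues to the whole microscopic spectrum

**Theorem 3.1.** *Fix $\beta>0$, $a>-1$ and masses $\mu_1,\dots,\mu_{N_F}>0$. In the Gaussian ensembles (2.1), $(x_1,\dots,x_k)$ converges in law to a limit $\Pi_k$ for every $k$. For any sequence of ensembles $P_{N_m,w_m}$ with the same $\beta$ and with $N_m\ge2$, the following are equivalent.*

1. *$(x_1,x_2)$ converges in law to $\Pi_2$.*
2. *Condition (J) holds.*
3. *$N_m\to\infty$, and $(x_1,\dots,x_k)$ converges in law to $\Pi_k$ for every $k$.*

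The laws $\Pi_k$ are those studied in [2, 3, 12]. Their existence for general parameters comes out of the proof.

The weights $w_m$ themselves need not converge, since they can compensate an arbitrarily large force from distant levels. We first cancel $w_m$ by dividing the Janossy densities of two intervals, which determines the level density. We then use a single Janossy density in place of $w_m$, which cancels the distant levels.

In Sects. 3.1 and 3.2 we assume (J) and suppress the index $m$. The limit $m\to\infty$ is always taken first.

### 3.1 Recovery of the level density

For large $s'>2s$ we have $P(x_1>s)\ge J^{s'}((s,s'/2])$, and the right side has a positive limit. Hence Lemma 2.2(c) and (2.3) apply for large $m$, and $\limsup_mM(s)<\infty$ for every $s$.

**Proposition 3.2.** *Under (J),*
$$
\lim_{y\to\infty}\limsup_m\Big|\frac{M(y)}{\sqrt y}-\frac1\pi\Big|=0. \tag{3.1}
$$
*Hence $N_m\to\infty$. Moreover, for every integer $K\ge1$ and every $\delta>0$,*
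$$
\lim_{n\to\infty}\limsup_m\,P\Big(\max_{n<j\le Kn+1}\Big|\frac{x_j}{\pi^2j^2}-1\Big|>\delta\Big)=0. \tag{3.2}
$$

*Proof.* Fix $K>1$ and put
$$
D=M^s-M^{Ks}\ge0,\qquad\Lambda(t)=\int_s^\infty\frac{D(y)\,dy}{y-t},\qquad\ell(t)=\sqrt{Ks-t}-\sqrt{s-t}.
$$
The function $\Lambda$ is finite, because the weight has finite moments, and it is nondecreasing on $[0,s)$. By (2.2) and (2.3),
$$
\log\frac{dJ^s}{dJ^{Ks}}(t)=c_{m,s}-\beta\Lambda(t)+O(1)\qquad\text{on }[0,s/2].
$$
For the limit measures (2.4), the same logarithm equals $c_s-\beta\ell(t)+O(1)$. Here and below, $O(1)$ is uniform in $m$ and $s$.

Apply the weak convergence in (J) to the finitely many intervals $[i,i+1]\subset[0,s/2]$ with integer $i$. The function $\ell$ varies by at most one on each of them. For all $m\ge m_0(s)$ we obtain
$$
\Lambda(i)-O(1)\le c'_{m,s}+\ell(i)\le\Lambda(i+1)+O(1).
$$
By monotonicity of $\Lambda$, for large $s$,
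$$
\Lambda(t')-\Lambda(t)=\ell(t')-\ell(t)+O(1),\qquad t,t'\in[1,s/3]. \tag{3.3}
$$

Now let $s\to\infty$ along any sequence, with any choice of $m\ge m_0(s)$. On the compact interval $[1,\infty]$ consider the measures $\omega_s(dy)=s^{-1/2}D(sy)\,y^{-2}dy$. For $0<\tau<\tau'<1/3$, equation (3.3) says that
$$
\int\frac{\omega_s(dy)}{(1-\tau/y)(1-\tau'/y)}\longrightarrow\int\frac{\omega(dy)}{(1-\tau/y)(1-\tau'/y)},
$$
where
$$
\omega(dy)=\frac{\sqrt{y-1}-\sqrt{(y-K)_+}}{\pi y^2}\,dy .
$$
To identify the right side we used $\int_0^\infty\sqrt v\,(v+z)^{-2}dv=\pi/(2\sqrt z)$.

The integrand is at least one, so the total masses of the $\omega_s$ are bounded. Expanding in $\tau$ and $\tau'$ shows that every limit point has the same moments in the variable $1/y\in[0,1]$ as $\omega$. Thus $\omega_s\to\omega$ weakly.

On $(s,Ks)$ we have $D=M^s$, which is monotone, so the convergence there is pointwise. Since $K$ is arbitrary,
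$$
\lim_{s\to\infty}\limsup_m\Big|\frac{M^s(rs)}{\sqrt s}-\frac{\sqrt{r-1}}\pi\Big|=0\qquad\text{for every }r>1.
$$

It remains to remove the conditioning. Lemma 2.2(c) gives
$$
M^s(rs)\le M(rs)\le M^s(rs)+M(s).
$$
Letting $r\to\infty$ in the left inequality gives the lower bound in (3.1). Iterating the right inequality shows that
$$
A=\limsup_{y\to\infty}\limsup_m\frac{M(y)}{\sqrt y}
$$
is finite. The same inequality then gives $A\sqrt r\le\sqrt{r-1}/\pi+A$. Letting $r\to\infty$ yields $A\le1/\pi$, which proves (3.1).

Finally, apply Lemma 2.3 to the function that equals $1$ on $[0,y]$, vanishes beyond $(1+\delta)y$, and is linear in between. The corresponding statistic lies between $\mathcal N(y)$ and $\mathcal N((1+\delta)y)$. Its variance is bounded independently of $y$ and $m$. Hence $\mathcal N(y)/\sqrt y\to1/\pi$ in probability, in the same iterated sense as (3.1). Monotonicity of $\mathcal N$ and a finite grid of values of $y/n^2$ give (3.2). $\square$

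In particular each $x_k$ is tight.

### 3.2 Comparison with a deterministic environment

Conditioning on the outer levels is a standard device in universality proofs [14]. Here it is combined with Lemma 2.1, so that the weak estimate (3.2) is enough. Put
$$
\psi_n(x)=\prod_{j>n}\Big(1-\frac{x}{\pi^2j^2}\Big)_+^\beta,
$$
and let $B_n^\theta$ denote expectation in the $n$-level ensemble with weight $W(x)\psi_n(x/\theta)\,dx$.

**Proposition 3.3.** *Assume (J). Let $F(x_1,\dots,x_k)$ be bounded, continuous and nondecreasing, and let $1<\theta<4$. There is a sequence $\varepsilon_n\to0$ such that*
$$
B_n^{1/\theta}F-\varepsilon_n\le\liminf_mEF\le\limsup_mEF\le B_n^\theta F+\varepsilon_n .
$$

*Proof.* Let $K\ge20$ be an integer, to be chosen depending on $\theta$. Put $\sigma=K^2n^2$ and
$$
X(x)=\sum_j\frac1{\max(x_j,\sigma)-x},\qquad0\le x\le\sigma/2 .
$$
Lemma 2.3 with $z=\sigma$ applies to $X(x)$ with $A=16/\sigma$, and to $X'(x)$ with $A=64/\sigma^2$. Integrating the second bound over $x$ gives $E\sup_x|X-EX|\le C/\sigma$. Also, by Lemma 2.2(c) and (3.1),
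$$
0\le EX(x)-u^\sigma(x)=\int_\sigma^\infty\frac{M(y)-M^\sigma(y)}{(y-x)^2}\,dy\le\frac{M(\sigma)}{\sigma-x}\le\frac2{\sqrt\sigma} \tag{3.4}
$$
for large $n$ and then large $m$.

Let $\mathcal G$ be the event that $\sup_x|X-EX|\le\sigma^{-1/2}$ and
$$
\theta^{-1/2}\le \frac{x_j}{\pi^2j^2}\le\theta^{1/2}\qquad(n<j\le Kn+1).
$$
By (3.2) and Markov's inequality, $\lim_n\limsup_mP(\mathcal G^c)=0$. On $\mathcal G$ we have $x_{n+1}<\sigma/2$ and $\mathcal N(\sigma)\le Kn$. The event depends only on $(x_j)_{j>n}$, because each level below $\sigma$ contributes the same amount to $X$.

On $[0,\sigma/2]$ define
$$
\tilde w(dx)=e^{-\beta\sqrt{\sigma-x}-r_\sigma(x)}J^\sigma(dx).
$$
By (J), $\tilde w$ converges weakly to $W\,dx$. Given $(x_j)_{j>n}$ in $\mathcal G$, equation (2.2) shows that the first $n$ levels have weight $e^{-\Phi}\tilde w$ on $[0,x_{n+1})$, where
$$
e^{-\Phi(x)}=\frac{e^{\beta\sqrt{\sigma-x}+r_\sigma(x)}}{G^\sigma(x)}\prod_{j>n}(x_j-x)^\beta .
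$$

The levels above $\sigma$ contribute $\beta X(x)-\beta\mathcal N(\sigma)/(\sigma-x)$ to $\Phi'$. By (2.3) and (3.4), this cancels $\partial_x\log G^\sigma$ up to $O(\sigma^{-1/2})$. Thus, for almost every $x$,
$$
\frac{\Phi'(x)}\beta=S(x)+O\Big(\frac1{Kn}\Big),\qquad S(x)=\sum_{j>n,\ x_j\le\sigma}\frac1{x_j-x}. \tag{3.5}
$$
The implied constant does not depend on $K$, $n$ or $m$.

We compare $S$ with
$$
T_\theta(x)=\sum_{j>n}\frac1{\theta\pi^2j^2-x}=-\frac1\beta\,\partial_x\log\psi_n(x/\theta).
$$
We use the elementary inequality $\frac1{p-x}-\frac1{q-x}\ge\frac1p-\frac1q$, valid for $0\le x<p<q$.

On $\mathcal G$, every $j\le Kn/5$ has $x_j\le\sigma$. So for $x<x_{n+1}$,
$$
S(x)-T_\theta(x)\ge\sum_{n<j\le2n}\frac{\theta^{-1/2}-\theta^{-1}}{\pi^2j^2}-\sum_{j>Kn/5}\frac1{\theta\pi^2j^2-x}\ge\frac{c(\theta)}n-\frac C{Kn},
$$
with $c(\theta)>0$. For $x<\pi^2(n+1)^2/\theta$,
$$
S(x)\le T_{\theta^{-1/2}}(x)\le T_{1/\theta}(x)-\frac{c(\theta)}n .
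$$

Choose $K$ so large that $c(\theta)/n$ exceeds the sum of the $O(1/(Kn))$ terms. Then $\Phi'\ge\beta T_\theta$ and $\Phi'\le\beta T_{1/\theta}$ on the respective intervals. The supports are nested in the same order, since
$$
\pi^2(n+1)^2/\theta<x_{n+1}<\theta\pi^2(n+1)^2<\sigma/2.
$$

By Lemma 2.1, the conditional law of the first $n$ levels lies between $P_{n,\psi_n(\theta\,\cdot)\tilde w}$ and $P_{n,\psi_n(\cdot/\theta)\tilde w}$. These two ensembles are deterministic, and they converge to those defining $B_n^{1/\theta}$ and $B_n^\theta$ as $m\to\infty$. Averaging over the outer levels proves the claim. $\square$

### 3.3 Proof of Theorem 3.1

Take $F=\prod_{i\le k}F_i(x_i)$, where each $F_i$ is nondecreasing, Lipschitz, takes values in $[0,1]$, and is constant near $0$ and near $\infty$. Such functions determine laws on $[0,\infty)^k$. They satisfy $|F(\theta x)-F(x)|\le C_F|\log\theta|$.

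The ensemble defining $B_n^\theta$ is the dilation by $\theta$ of the one defining $B_n^1$, with each $\mu_f^2$ replaced by $\mu_f^2/\theta$. Moreover,
$$
\frac{\partial\,B_n^1F}{\partial\log\mu_f^2}=\operatorname{Cov}\Big(F,\ \sum_j\frac{\mu_f^2}{x_j+\mu_f^2}\Big).
$$
By Lemma 2.3 with $A=1$ and $z=\mu_f^2$, this is bounded uniformly in $n$ and in the masses. Hence
$$
|B_n^\theta F-B_n^{1/\theta}F|\le C'_F\log\theta\qquad\text{uniformly in }n .
$$

Given two sequences satisfying (J), apply Proposition 3.3 to both with the same large $n$. All limit points of $EF$, along either sequence, lie within $C'_F\log\theta$ of each other. Now let $\theta\downarrow1$ and use tightness. It follows that $(x_1,\dots,x_k)$ converges along every sequence satisfying (J), to a law $\Pi_k$ that does not depend on the sequence.

By Lemma 2.4, every subsequence of the Gaussian ensembles has a further subsequence satisfying (J). So the Gaussian ensembles converge to $\Pi_k$, and (2) implies (3). Clearly (3) implies (1), and (1) implies (2) by Lemma 2.4. $\square$

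## 4 Application: what a fit of the lowest eigenvalues certifies

### 4.1 Fits of two eigenvalues

Because the sequence in Theorem 3.1 is arbitrary, the theorem has a uniform version. Let $d$ be the Lévy–Prokhorov distance.

**Corollary 4.1.** *Fix $\beta$, $a$ and the masses. For every $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If an ensemble $P_{N,w}$ satisfies $d(\mathrm{law}(x_1,x_2),\Pi_2)<\delta$, then $N\ge k$ and $d(\mathrm{law}(x_1,\dots,x_k),\Pi_k)<\varepsilon$.*

*Proof.* Otherwise counterexamples with $\delta=1/m$ would satisfy (1) but not (3). $\square$

In particular, the value of $\Sigma$ that fits the two lowest levels also fixes the density of the higher microscopic levels, $\zeta_j\sim\pi j$, in the sense of (3.2).

### 4.2 Fits of one eigenvalue

For every $\beta$, the smallest eigenvalue alone certifies nothing about the others. Choose points $L<y_1<\dots<y_{N-1}$ and put
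$$
w(dx)=1_{[0,L]}(x)\prod_j(y_j-x)^{-\beta}\,\Pi_1(dx)+T\sum_j\delta_{y_j}(dx).
$$
As $T\to\infty$ all the atoms become occupied, and the law of $x_1$ tends to $\Pi_1$ conditioned on $[0,L]$. Letting $L$ and $N$ grow gives ensembles in which $x_1$ converges to $\Pi_1$ while $x_2\to\infty$.

This example fails the volume-scaling test of [3], which asks that every rescaled eigenvalue have a limit law. For large $\beta$, adding that test is still not enough.

**Theorem 4.2.** *There is $\beta_0$ such that the following holds for all $\beta\ge\beta_0$. Take $a=0$ and $N_F=0$, so that $\Pi_1$ is exponential with mean $8/\beta$. There is a continuous, exponentially decaying real function $g$ such that, for the weights $e^{g(x)-\beta x/(8N)}dx$, the levels $(x_1,\dots,x_k)$ converge in law for every $k$. The limit process has these properties.*

* *The law of $x_1$ is exactly $\Pi_1$.*
* *The law of the process is mutually absolutely continuous with the Gaussian limit. In particular it has the same asymptotic level density.*
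* *The law of $(x_1,x_2)$ is not $\Pi_2$.*

*Proof.* **The equation for $g$.** In the Gaussian ensemble put $y_j=x_{j+1}-x_1$, as in the shift method of [2]. The density factorizes. The level $x_1$ is exponential and independent of $y$, and $y$ is the $(N-1)$-level ensemble $Q_N$ with weight $y^\beta e^{-\beta y/(8N)}dy$.

By the Ramírez–Rider theorem, $y$ converges to an infinite sequence $0<y_1<y_2<\cdots$ that tends to infinity. Below, $E$ refers to this limit. For $\beta\ge2$, the mean counting function of $Q_N$ is at most $\sqrt y$ (Appendix A).

By Lemma 2.3, for each $\kappa>0$ the sum $Y_\kappa=\sum_je^{-\kappa y_j}$ has an exponential moment that is bounded uniformly in $N$. The terms with $j>k$ add up to at most $e^{-\kappa y_k/2}Y_{\kappa/2}$. Hence sums of exponentially decaying continuous functions over the levels converge in law, jointly with the levels, and their means converge.

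If $|g(x)|\le\delta e^{-\kappa x}$ with $\delta$ small, the perturbed ensembles therefore converge to the Gaussian limit reweighted by $e^H$, where
$$
H=g(x_1)+\sum_jg(x_1+y_j).
$$
This proves the second property. The first holds provided that
$$
g(s)+\log E\exp\sum_jg(s+y_j)=0\qquad\text{for all }s\ge0. \tag{4.1}
$$

**Solution of the equation.** The linearization of (4.1) multiplies $e^{-\tau s}$ by
$$
\Theta_\beta(\tau)=1+E\sum_je^{-\tau y_j},\qquad\operatorname{Re}\tau>0 .
$$
Appendix A shows that, as $\beta\to\infty$, $\Theta_\beta$ converges locally uniformly to
$$
\Theta_\infty(\tau)=1+\sum_{k\ge1}e^{-\tau j_{1,k}^2},
$$
where $j_{1,k}$ are the positive zeros of the Bessel function $J_1$. Appendix B shows that $\Theta_\infty$ has a zero in the right half-plane. By Hurwitz's theorem, so does $\Theta_\beta$ for all large $\beta$.

Since $\Theta_\beta\to1$ uniformly as $\operatorname{Re}\tau\to\infty$, the real parts of its zeros are bounded. Choose a zero $\tau_0$ such that $2\kappa$ exceeds their supremum, where $\kappa=\operatorname{Re}\tau_0$. This zero is not real, because $\Theta_\beta>0$ on the positive axis.

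We solve (4.1) by a Poincaré series in $e^{-\tau_0s}$ and $e^{-\bar\tau_0s}$. Let $\mathcal A$ be the real Banach algebra of series $c=\sum c_{pq}\xi^p\eta^q$ with $c_{qp}=\overline{c_{pq}}$ and finite norm $\sum|c_{pq}|$. Let $\mathcal A_r$ be the ideal of series with no terms of degree below $r$. For $c\in\mathcal A_1$ put
$$
S_c=\sum_jc(\xi e^{-\tau_0y_j},\eta e^{-\bar\tau_0y_j}),\qquad\|S_c\|\le\|c\|\,Y_\kappa .
$$

Since $Y_\kappa$ has an exponential moment, the map $\Gamma(c)=c+\log Ee^{S_c}$ is analytic near $0$ in $\mathcal A_1$. It has the form $\Gamma(c)=\mathcal Lc+R(c)$. The operator $\mathcal L$ multiplies $c_{pq}$ by $\Theta_\beta(p\tau_0+q\bar\tau_0)$. The remainder $R(c)$ lies in $\mathcal A_2$ and is $O(\|c\|^2)$.

We have $\mathcal L(\xi+\eta)=0$. For $p+q\ge2$ the multipliers are nonzero by the choice of $\tau_0$, and they tend to $1$. So $\mathcal L$ is invertible on $\mathcal A_2$. For small $\varepsilon>0$, the implicit function theorem gives $r\in\mathcal A_2$ of norm $O(\varepsilon^2)$ such that $c=\varepsilon(\xi+\eta)+r$ solves $\Gamma(c)=0$.

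The function $g(s)=c(e^{-\tau_0s},e^{-\bar\tau_0s})$ is real and continuous. It satisfies $|g(s)|\le\|c\|e^{-\kappa s}$ and solves (4.1).

**The limit is different.** Suppose the reweighted process equals the original one. Since $Ee^H=1$, this forces $H=0$ almost surely. By independence and continuity, almost every $y$ then satisfies $g(s)+\sum_jg(s+y_j)=0$ for all $s$. As $s\to\infty$, the left side equals
$$
2\varepsilon\operatorname{Re}\Big[e^{-\tau_0s}\Big(1+\sum_je^{-\tau_0y_j}\Big)\Big]+O(e^{-2\kappa s}).
$$
Since $\tau_0$ is not real, $1+\sum_je^{-\tau_0y_j}=0$. Hence $Y_\kappa\ge1$ almost surely.

On the other hand, Lemma 2.2(c) gives
$$
E_{Q_N}[Y_\kappa\mid y_1>s]\le\kappa\int_s^\infty\sqrt y\,e^{-\kappa y}dy\le\tfrac12
$$
for large $s$. By Lemma 2.4, the limit law of $y_1$ has no atoms and unbounded support. The bound therefore passes to the limit, on an event of positive probability. This is a contradiction.

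The two limit processes are thus different. By Theorem 3.1, their laws of $(x_1,x_2)$ already differ. $\square$

## 5 Conclusions and discussions

Among invariant chiral ensembles of a given Dyson index, the joint law of the two smallest eigenvalues decides whether the microscopic spectrum is that of massive chiral RMT. The proof shows where this information is stored. In the Janossy density (2.4), the factor $e^{\beta\sqrt{s-t}}$ fixes the level density, and the prefactor $W(t)$ fixes the quark masses and the exponent $a$.

For data analysis, this suggests testing the joint distribution of $(\lambda_1,\lambda_2)$ in addition to fitting $\lambda_1$. Two limitations apply. The eigenvalue distribution of a lattice gauge theory is not known to have the invariant form, so our theorems are statements about matrix models. Also, the proof uses rare events in which $x_2$ is large, and it gives no explicit $\delta$ in Corollary 4.1.

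Two questions remain open. The first is whether the separate distributions of $x_1$ and $x_2$ can replace their joint law. The second is whether, for $\beta=1,2,4$, the law of $x_1$ together with tightness of all the $x_k$ is sufficient. Our $\beta_0$ is not explicit, so Theorem 4.2 says nothing about these values. It does show that a proof of sufficiency would have to use the value of $\beta$.

## A Resolvent estimates from the loop equation

Consider $N'$ levels with weight $x^ae^{-\beta x/(8N)}dx$. For $z>0$ put $U=\sum_j(x_j+z)^{-1}$ and $u(z)=EU$. Integration by parts against the vector field $x/(x+z)$ gives the standard loop equation
$$
z\,EU^2+\Big(1-\frac2\beta\Big)zu'+\frac{2a}\beta\,u=\frac{N'-zu}{4N},\qquad0\le-zu'\le u. \tag{A.1}
$$

**The case $a=0$, $N'=N$.** Equation (A.1) gives $zu^2\le\frac14+Cu$, so $u=O(z^{-1/2})$ for $z\ge1$. Lemma 2.3 gives $\operatorname{Var}U=O(z^{-2})$. Therefore $zu^2=\frac14+O(z^{-1/2}+z^{1/2}/N)$, and
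$$
u(z)=\frac1{2\sqrt z}+O\Big(\frac1z+\frac1N\Big),\qquad z\ge1. \tag{A.2}
$$

**The case $a=\beta\ge2$, $N'=N-1$.** This is the ensemble $Q_N$. Equation (A.1) gives $zu^2+u\le\frac14$. Hence $u\le\frac14$ and $M(y)\le2y\,u(y)\le\sqrt y$.

Freezing at Bessel zeros as $\beta\to\infty$ is well known, see for instance [15]. We check it in the form needed. On the convex chamber of ordered levels, the Hessian of minus the logarithm of the density is at least $\beta\operatorname{diag}(x_j^{-2})$. The Brascamp–Lieb inequality [16], $\operatorname{Var}U\le E\langle\nabla U,\mathrm{Hess}^{-1}\nabla U\rangle$, therefore gives $\operatorname{Var}U\le u/(\beta z)$.

Let $\beta$ and $N$ tend to infinity along any sequence. The Stieltjes transforms $u$ form a normal family. By (A.1), every limit is bounded and satisfies
$$
z(u^2+u')+2u=\tfrac14 .
$$
Then $f=\exp\int_0^zu$ solves $zf''+2f'=f/4$ with $f(0)=1$. The only such solution that is bounded near $0$ is
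$$
f(z)=\frac{2I_1(\sqrt z)}{\sqrt z}=\prod_k\Big(1+\frac z{j_{1,k}^2}\Big).
$$

So the mean level measure converges vaguely to $\sum_k\delta_{j_{1,k}^2}$. The bound $M(y)\le\sqrt y$ makes the Laplace transforms converge locally uniformly in the right half-plane. Since $N$ may grow arbitrarily fast compared with $\beta$, this proves $\Theta_\beta\to\Theta_\infty$.

## B A zero of the limiting Laplace transform

Take $\tau_1=0.024+0.203\,i$. The first terms of $\Theta_\infty(\tau_1)-1$ are as follows.

| $k$ | $j_{1,k}^2$ | $e^{-\tau_1j_{1,k}^2}$ |
|---|---|---|
| 1 | 14.6820 | $-0.6939-0.1128\,i$ |
| 2 | 49.2185 | $-0.2589+0.1647\,i$ |
| 3 | 103.4995 | $-0.0464-0.0693\,i$ |
| 4 | 177.5208 | $-0.0013+0.0141\,i$ |
| 5 | 271.2817 | $\phantom{-}0.0001+0.0015\,i$ |

We have $j_{1,6}>19.6$, and consecutive zeros of $J_1$ are more than $\pi$ apart. The remaining terms therefore contribute less than $2\cdot10^{-4}$ to $\Theta_\infty(\tau_1)$ and less than $0.05$ to its derivative. Thus
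$$
|\Theta_\infty(\tau_1)|<0.01,\qquad|\Theta_\infty'(\tau_1)|>25 .
$$
For $\operatorname{Re}\tau\ge0.02$, the same data give
$$
|\Theta_\infty''(\tau)|\le\sum_kj_{1,k}^4\,e^{-0.02j_{1,k}^2}<4000 .
$$
On the circle $|\tau-\tau_1|=0.004$ it follows that
$$
|\Theta_\infty(\tau)-\Theta_\infty'(\tau_1)(\tau-\tau_1)|<0.01+0.032<0.1<|\Theta_\infty'(\tau_1)(\tau-\tau_1)| .
$$
By Rouché's theorem, $\Theta_\infty$ has a zero inside this circle, and its real part exceeds $0.02$.
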